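# The log-likelihood gradient misses the true parameter in Feynman-Kac models driven by transversal tent-like maps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Hidden Markov Models whose state follows a tent map, or a similar nonlinear map with slopes larger than $\sqrt2$ in modulus. The observations are assumed to be informative, with a density whose logarithmic derivatives are bounded. Pathwise differentiation gives the exact gradient of the log-likelihood in these models. We prove that this gradient does not lead to the true parameter.

Suppose that the family of maps is transversal and that the turning point of the true map is not periodic. Then, on a fixed neighborhood of the true parameter, the gradient divided by the sample size converges to a continuous function that has no zero. For the tent map of slope $\theta^*$, the limit at the true parameter is $-1/\theta^*$, at every noise level. On the same neighborhood, the limiting log-likelihood has its unique maximum at the true parameter. However, it is the sum of a primitive of the limiting gradient and a strictly monotone singular function, and its local maxima are dense. Maximum likelihood over the neighborhood is therefore consistent, while stochastic gradient ascent leaves the neighborhood even when started at the true parameter.

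## Introduction

Consider a Hidden Markov Model (HMM) whose state is produced by a simulator $X_{p+1}=F_\theta(X_p,U_{p+1})$ and observed through a density $g_\theta(y,x)$. The data come from an unknown parameter $\theta^*$, and $l_n(\theta)$ is the log-likelihood of the first $n$ observations.

Coquelin, Deguest and Munos [5] recover $\theta^*$ in two steps. They first differentiate the simulator along its paths. With $G_p=g_\theta(Y_p,\cdot)$ and $Z_p=\nabla X_p$, this expresses the gradient as an expectation under the Feynman-Kac (F-K) path measure $\mathbb Q_n$:

$$\nabla l_n(\theta)=\mathbb Q_n[R_n],\qquad R_n=\sum_{p<n}\frac{\nabla G_p(X_p)+G_p'(X_p)Z_p}{G_p(X_p)}. \tag{1}$$

No transition density is needed, and a particle method can evaluate the right hand side. They then look for a zero of $\nabla l_n$ by a Robbins-Monro procedure. The one obstacle they point out is numerical: the variances of $Z_p$ and $R_p$ may grow with $p$.

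This leaves a more basic question open. When $Z_p$ grows exponentially, is the gradient merely hard to estimate, or is it the wrong quantity to estimate? The second step relies on $\nabla l_n(\theta^*)/n\to0$, and on the limit of $l_n/n$ being a primitive of the limit of $\nabla l_n/n$. We show that both properties fail in the simplest chaotic family.

Earlier work falls into three groups.

The first concerns regular HMMs. Under mixing and smoothness conditions on a transition density, the score is of order $\sqrt n$ [8], and the limiting log-likelihood of an analytic model is analytic [16]. What remains is the Monte Carlo error, which is studied in [14, 6] and, for differentiable simulators, in [17].

The second concerns inference for deterministic dynamics. Jagged likelihoods, computed with the initial state or the driving noise held fixed, are reported in [3, 20]. An asymmetry between the two directions of the parameter is analyzed through shadowing in [9]. The closest statistical result is [13], which proves consistency of the maximum of the marginal likelihood for several classes of systems. It does not consider the gradient.

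The third concerns dynamics without observations. Baladi and Smania [2] show that the invariant measure of a piecewise expanding unimodal map fails to depend smoothly on the parameter when the family is transversal. Devil's staircases are known for dimensions and escape rates of expanding maps, as functions of the size of a hole [18, 7]. The singular function found below has a related origin. Unlike those staircases it is strictly monotone, and its singularity comes from the mismatch between the model and the data.

Our results hold under Assumptions 1 and 2 below, for a transversal family, on a fixed neighborhood of $\theta^*$. With a suitable orientation of the parameter, we prove that

$$\frac{\nabla l_n(\theta)}n\to s(\theta)<0,\qquad \frac{l_n(\theta)-l_n(\theta^*)}n\to\int_{\theta^*}^\theta s(t)\,dt+H(\theta),$$

where $H$ is continuous and strictly increasing, with $H'=0$ almost everywhere. Every increase of the limiting log-likelihood comes from $H$, which the gradient does not see. More particles or more data cannot remove the difficulty. As far as we know, neither limit has been obtained before.

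The mechanism is that increasing $\theta$ creates new orbits and takes probability away from the old ones. Every sample registers the loss. The new orbits begin by following the orbit of the turning point, so the gain is registered only by the rare samples that resemble this orbit.

The paper has three parts and an appendix. Section 1 describes the models and splits the pathwise gradient into these two contributions. Section 2 proves the two limits. Section 3 gives the consequences for parameter estimation, including for models with a small state noise. The Appendix proves the stability estimate used throughout.

## Notations

- $\nabla$ is the derivative in the parameter and a prime is the derivative in the state.
- $E=[0,1]$. The variation $\operatorname{Var}$, the oscillation $\operatorname{osc}$, suprema and infima on $E$ are essential ones, and $\|h\|=\sup|h|+\operatorname{Var}h$. One-sided limits are written $h(x\pm)$.
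- A *lap* of a map is a maximal interval of monotonicity.
- $\mathbb P_t$ and $\mathbb E_t$ refer to the model with parameter $t$. We omit the index when $t=\theta^*$.
- $\Theta_0$ is a compact interval with $\theta^*$ in its interior. It will be shrunk finitely many times.
- The constants $C,\kappa>0$ and $\tau,\alpha\in(0,1)$ do not depend on time, on the observations, or on parameters in $\Theta_0$. Shrinking $\Theta_0$ does not affect them. We write $a\asymp b$ when $a/C\le b\le Ca$.

## 1 Tent-like F-K models and their pathwise gradient

### 1.1 The models

The parameter is real, $X_0$ is uniform on $E$, and $X_{p+1}=T_\theta(X_p)$. Given the states, the observations $(Y_p)_{p\ge0}$ are independent with densities $g_\theta(\cdot,X_p)$ with respect to a $\sigma$-finite measure $dy$ on a standard Borel space.

**Assumption 1.**

1. $T_\theta:E\to E$ is continuous, increasing on $[0,c_\theta]$ and decreasing on $[c_\theta,1]$, where $0<c_\theta<1$. Moreover $T_\theta(c_\theta)=1$, $T_\theta(1)=0$ and $T_\theta(0)>0$.
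2. The turning point $c_\theta$ is $C^1$ in $\theta$, and each branch extends to a $C^3$ function of $(\theta,x)$.
3. $|T_\theta'|\ge\lambda>\sqrt2$ and $T_\theta'(c_\theta-)=-T_\theta'(c_\theta+)$.
4. The point $c_{\theta^*}$ is not periodic for $T_{\theta^*}$.

**Assumption 2.**

1. $\log g_\theta(y,x)$ is $C^2$ in $(\theta,x)$, and its first and second derivatives are bounded uniformly in $y$.
2. For every $x\in E$ and every probability density $h$ on $E$, the densities $g_{\theta^*}(\cdot,x)$ and $\int g_{\theta^*}(\cdot,z)h(z)\,dz$ define different laws.

**Example 1.1 (Tent map).** Let $\sqrt2<\theta<2$. The change of variable $\phi_\theta(x)=1-\theta+\theta x$ turns the map $u\mapsto1-\theta|u|$ on $[1-\theta,1]$ into

$$T_\theta(x)=\min\{2-\theta+\theta x,\ \theta(1-x)\}.$$

Assumption 1 holds for all but countably many $\theta^*$.

Assumption 2 holds for $Y_p=\phi_\theta(X_p)+V_p$ with logistic or Student noise of any scale. For its second point, equality of the two laws would force the characteristic function of $\phi_{\theta^*}(z)-\phi_{\theta^*}(x)$, with $z\sim h$, to equal one near zero. This is impossible. The assumption also holds for Gaussian noise read by a sensor that clips to a bounded interval, since an equality of the densities on that interval would extend to $\mathbb R$ by analyticity.

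Omitting the index $\theta$, define $w_0=0$ and

$$w_k(x)=-\frac{\nabla T^k(x)}{(T^k)'(x)}=-\sum_{j<k}\frac{(\nabla T)(T^jx)}{(T^{j+1})'(x)}. \tag{2}$$

These functions are uniformly bounded and converge at a geometric rate. Put $J=\lim_k w_k(0)$, computed at $\theta^*$. The family is *transversal* if $J\ne0$, as in [2, 15]. In that case we may assume $J>0$, after replacing $\theta$ by $-\theta$ if necessary. At $\theta^*$ the orbit of $0$ avoids the turning point. So, when $J>0$, we can fix $k_0$ and shrink $\Theta_0$ in such a way that

$$w_k(0+)\ge J/2\ \text{ for }k\ge k_0,\qquad T_\theta^j(0)\ne c_\theta\ \text{ for }j\le k_0,\qquad\text{for all }\theta\in\Theta_0. \tag{3}$$

### 1.2 Stability of the F-K flow

We will need parameters that depend on time. Given $\vartheta=(\theta_p)\in\Theta_0^{\mathbb N}$, put $G_p=g_{\theta_p}(y_p,\cdot)$, $T_{p,q}=T_{\theta_{q-1}}\circ\dots\circ T_{\theta_p}$, and

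$$G_{p,q}=\prod_{p\le j<q}G_j\circ T_{p,j},\qquad L_{p,q}=\int_EG_{p,q},$$

$$P_{p,q}h(z)=\sum_{T_{p,q}x=z}\frac{h(x)}{|T_{p,q}'(x)|},\qquad Q_{p,q}h=P_{p,q}(G_{p,q}h).$$

Then $l_n(\vartheta)=\log L_{0,n}$. The path measure $\mathbb Q_n$ is the law of the orbit $X_p=T_{0,p}X_0$ when $X_0$ has density $G_{0,n}/L_{0,n}$. A superscript $\theta$ refers to the constant sequence.

**Proposition 1 (Stability).** *Let Assumption 1 hold and let $\Theta_0$ be small enough. For every $\vartheta$, all potentials whose logarithms have a given Lipschitz constant, and all $p\le q$:*

1. *$Q_{p,q}1\asymp L_{p,q}$ and $\operatorname{Var}Q_{p,q}1\le CL_{p,q}$;*
2. *$\operatorname{osc}(Q_{p,q}h/Q_{p,q}1)\le C\tau^{q-p}\operatorname{Var}h$;*
3. *for each $r>0$ there is $\kappa(r)>0$ such that $\int_WG_{p,q}\ge\kappa(r)L_{p,q}$ for every interval $W$ of length at least $r$.*

The proof is in the Appendix. Under $\mathbb Q_n$ the density of $X_p$ is $(Q_{0,p}1)G_{p,n}/L_{0,n}$, so the first point gives

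$$L_{p,n}\asymp L_{p,q}L_{q,n},\qquad \frac{\mathbb Q_n(X_p\in dx)}{dx}\asymp\frac{G_{p,n}(x)}{L_{p,n}}. \tag{4}$$

With $f=Q_{0,p}1/L_{0,p}$ and $p\le q\le n$, we have $\mathbb Q_n[h(X_p)\mid X_q=\cdot\,]=Q_{p,q}(hf)/Q_{p,q}f$. Applying the second point to $hf$ and to $f$ gives

$$\operatorname{osc}\,\mathbb Q_n[h(X_p)\mid X_q=\cdot\,]\le C\tau^{q-p}\|h\|. \tag{5}$$

This yields a **locality** property. The value of $\mathbb Q_n[h(X_p)]$ changes by at most $C\tau^m\|h\|$ if we discard the observations from time $p+m$ on. By the second point, the same is true if we also restart the model from the uniform law at time $p-m$. For an interval $W$ we get $\mathbb Q_n(X_p\in W)\le C^{m+1}|W|+C\tau^m$, and optimizing in $m$ gives

$$\mathbb Q_n(X_p\in W)\le C|W|^\alpha. \tag{6}$$

With unit potentials, Proposition 1 shows that $P^\theta_{0,p}1\asymp1$ converges uniformly, at rate $\tau^p$, to a density $\rho_\theta\asymp1$. The measure $\mu_\theta=\rho_\theta\,dx$ is invariant and mixing. Hence the observations under $\mathbb P_t$ have a law equivalent to that of a stationary ergodic process, and

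$$\text{the density of }(Y_p,\dots,Y_{q-1})\text{ under }\mathbb P_t\text{ is }\asymp L^t_{p,q}. \tag{7}$$

From now on Assumptions 1 and 2 are in force.

**Lemma 1.** *There is $a>0$ such that, for all $\theta\in\Theta_0$ and all $k$,*

$$\int\sqrt{G^\theta_{0,k}(0)\,L^\theta_{0,k}}\;dy\le e^{-ak},\qquad\int\frac{G^\theta_{0,k}(0)^2}{L^\theta_{0,k}}\,dy\ge e^{2ak}.$$

*Proof.* We have $L_{0,j+1}/L_{0,j}=\int g_\theta(y_j,z)h(z)\,dz$, where $h$ is a probability density with $\operatorname{Var}h\le C$. Such densities form a compact subset of $L^1$. The Hellinger affinity between this mixture and $g_\theta(\cdot,x)$ is continuous in $(\theta,x,h)$ and is smaller than one at $\theta^*$. After shrinking $\Theta_0$, it is at most $e^{-a}$. Integrating successively in $y_{k-1},\dots,y_0$ gives the first bound. The second follows by Jensen's inequality under the law $G_{0,k}(0)\,dy$. □

### 1.3 Decomposition of the pathwise gradient

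Let $\Gamma_p=\log G_p-\log|T'|$. We augment the state by the variables

$$A_0=\Gamma_0'(X_0),\qquad A_p=\Gamma_p'(X_p)+\frac{A_{p-1}}{T'(X_{p-1})},\qquad\zeta_p=\nabla\Gamma_p(X_p)-A_p\frac{\nabla T(X_p)}{T'(X_p)}. \tag{8}$$

For a sequence $\vartheta$, the quantities at time $p$ are evaluated at $\theta_p$. Unlike $Z_p$ and $R_p$, the variables $A_p$ and $\zeta_p$ are uniformly bounded. Put

$$S_n=\sum_{p<n}\mathbb Q_n[\zeta_p],\qquad b_{p,n}=\frac{Q_{0,p}1(0+)\,G_{p,n}(0)}{L_{0,n}}\asymp\frac{G_{p,n}(0)}{L_{p,n}}.$$

Thus $b_{p,n}$ is the smoothing density of $X_p$ at $0=T^2(c_\theta)$.

**Proposition 2 (Regular and boundary terms).** *The function $l_n$ is Lipschitz and differentiable on $\Theta_0$, Equation (1) holds, and*

$$\nabla l_n=S_n+B_n,\qquad B_n=\sum_{p<n}w_{n-p}(0+)\,\beta_{p,n}.$$

*Here $0\le\beta_{p,n}\le b_{p,n}$, with $\beta_{p,n}=b_{p,n}$ when $c_\theta$ is not periodic.*

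The proof replaces $Z_p$ by a bounded solution of the same recursion. This device is used in [2] and in shadowing methods [19].

*Proof.* The function $G_{0,n}(x)$ is Lipschitz in $(\theta,x)$. It is differentiable at a given $\theta$ for all but finitely many $x$. Dominated convergence gives (1), as in [5, Proposition 1]. By the chain rule,

$$Z_p=w_{n-p}(X_p)-(T^p)'(X_0)\,w_n(X_0),\qquad w_n=w_p+\frac{w_{n-p}\circ T^p}{(T^p)'}. \tag{9}$$

Therefore

$$\nabla L_{0,n}=\int G_{0,n}\sum_{p<n}\big[\nabla\log G_p+(\log G_p)'w_{n-p}\big]\circ T^p-\int w_nG_{0,n}'.$$

Integrate the last term by parts on each lap of $T^n$. Differentiating $w_{k+1}=(w_k\circ T-\nabla T)/T'$ gives

$$w_n'=-\sum_{p<n}\big[\nabla\log|T'|+(\log|T'|)'\,w_{n-p}\big]\circ T^p.$$

The integrals thus add up to $\int G_{0,n}\sum_p[\nabla\Gamma_p+\Gamma_p'w_{n-p}]\circ T^p$. Inserting (2) and exchanging the sums shows that this equals $L_{0,n}S_n$.

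Each one-sided endpoint $x\pm$ of a lap contributes $\pm w_n(x\pm)G_{0,n}(x)$. Let $p$ be the first time at which the orbit of $x$ reaches $0$. If $x=0$ or $x=1$, then $p=0$ or $p=1$ respectively, and $w_p(x)=0$.

Otherwise the orbit first reaches the turning point at time $p-2<n$. The equation $T_\theta^{p-2}x_\theta=c_\theta$ continues $x$ smoothly in $\theta$. Differentiating $T_\theta^{p-1}x_\theta=1$ and $T_\theta^px_\theta=0$ along either branch gives

$$w_{p-1}(x\pm)=w_p(x\pm)=\nabla x_\theta. \tag{10}$$

If $p\ge n$, the two sides of $x$ therefore cancel. If $p<n$, the terms $w_p$ in (9) cancel.

Since $T^p$ sends $x\pm$ to $0+$, the sign of $(T^p)'(x\pm)$ is $\pm$. Each one-sided endpoint with $p<n$ thus leaves $w_{n-p}(0+)G_{0,n}(x)/|(T^p)'(x)|$. Finally, $L_{0,n}b_{p,n}$ is the sum of $G_{0,n}(x)/|(T^p)'(x)|$ over all one-sided points with $T^px=0$. A return to $0$ is possible only if $c_\theta$ is periodic. □

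For $n-p<k_0$ we have $b_{p,n}\le C$. So, when $J>0$, (3) gives

$$B_n\ge-C+\frac J2\sum_{p<n}\beta_{p,n}\ge-C. \tag{11}$$

## 2 Long-time behavior of the gradient and of the log-likelihood

### 2.1 The limit of the gradient

We first change the parameter at a single time step.

**Lemma 2.** *Let $\vartheta$ and $\tilde\vartheta$ differ only at the index $p<n$, with $\tilde\theta_p-\theta_p=\delta$. There is a constant $C_1$ such that, with $D_p=\bigcup_{q\le p}\{X_q\le C_1|\delta|\lambda^{q-p}\}$,*

$$\big|l_n(\tilde\vartheta)-l_n(\vartheta)-\delta\,\mathbb Q_n^\vartheta[\zeta_p]\big|\le C\big(\delta^2+\mathbb Q_n^\vartheta(D_p)+\mathbb Q_n^{\tilde\vartheta}(D_p)\big).$$

*Consequently, for any two sequences,*

$$|l_n(\tilde\vartheta)-l_n(\vartheta)|\le C\sum_{p<n}|\tilde\theta_p-\theta_p|^\alpha. \tag{12}$$

*Proof.* Label an orbit by $z=X_{p+1}$ and by the branches it uses at times $0,\dots,p$. The likelihood is the integral, over the labels of existing orbits, of the weight

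$$\exp\Big(\sum_{q\le p}\Gamma_q(X_q)\Big)G_{p+1,n}(z).$$

Let $\mathcal A$ be the set of labels that exist for both sequences.

Follow a label backwards from $z$ under the two sequences. As long as both orbits exist, they are within $C|\delta|\lambda^{q-p}$ of each other at time $q$. The right inverse branch is defined on $E$, and the left one on $[T(0),1]$. If one orbit ceases to exist at time $q$, the other takes the left inverse branch from a point within $C|\delta|\lambda^{q+1-p}$ of $T(0)$. Hence, for either sequence, an orbit whose label is not in $\mathcal A$ belongs to $D_p$.

On $\mathcal A$, Taylor's formula and the contraction of the inverse branches give

$$\tilde X_q-X_q=-\delta\,\frac{\nabla T(X_p)}{T_{q,p+1}'(X_q)}+O(\delta^2\lambda^{q-p}).$$

The logarithms of the two weights thus differ by $\delta\zeta_p+O(\delta^2)$, so

$$L_{0,n}^{\tilde\vartheta}\,\mathbb Q_n^{\tilde\vartheta}(\mathcal A)=L_{0,n}^\vartheta\,\mathbb Q_n^\vartheta\big[1_{\mathcal A}\,e^{\delta\zeta_p+O(\delta^2)}\big].$$

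By (6), both probabilities of $D_p$ are at most $C|\delta|^\alpha$, which is at most $1/2$ when $\Theta_0$ is small. Taking logarithms proves the first claim. Changing one index at a time proves (12). □

**Lemma 3.** *The quantity $\mathbb Q_n^\vartheta[\zeta_p]$ is uniformly continuous in $\vartheta$ for the supremum distance, uniformly in $n$, $p<n$ and the observations. There is a deterministic continuous function $s$ such that, almost surely, $S_n(\theta)/n\to s(\theta)$ uniformly on $\Theta_0$.*

*Proof.* Starting the recursion for $A_p$ at time $(p-j)^+$ changes $\zeta_p$ by $O(\lambda^{-j})$. It turns $\zeta_p$ into a function of $X_{(p-j)^+}$ with norm at most $C^{j+1}$. By locality, for every $\varepsilon>0$ there is therefore an $m$ such that $\mathbb Q_n^\vartheta[\zeta_p]$ is within $\varepsilon$ of a function of $(\theta_q,y_q)_{|q-p|\le m}$. This function is the same for all $m\le p<n-m$.

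It is a ratio of two integrals over $E$. After each $G_q$ is divided by $G_q(0)$, both integrands are bounded and the denominator is bounded below, by constants depending only on $m$. For two close sequences, the orbits use the same branches outside a set of small measure. Off that set the integrands are close, uniformly in the observations. This proves the continuity.

The ergodic theorem gives the convergence of $S_n(\theta)/n$ for each $\theta$, and equicontinuity makes it uniform. □

**Theorem 1 (Law of large numbers for the gradient).** *Let Assumptions 1 and 2 hold and let $\Theta_0$ be small enough. For every $\theta\in\Theta_0$,*

$$\frac1n\nabla l_n(\theta)\xrightarrow{\ \mathbb P\ }s(\theta),\qquad\text{and}\qquad s(\theta^*)=-\rho_{\theta^*}(0+)\,J.$$

*The limit vanishes at the true parameter if and only if $J=0$. For the tent family, $s(\theta^*)=-1/\theta^*$, and in particular $J>0$.*

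*Proof.* By Proposition 2, (7), (12) and Lemma 1,

$$\mathbb E|B_n(\theta)|^{1/2}\le C\sum_{k\le n}\int\Big(\frac{G^\theta_{0,k}(0)}{L^\theta_{0,k}}\Big)^{1/2}L^{\theta^*}_{0,k}\,dy\le C\sum_{k\ge1}e^{Ck|\theta-\theta^*|^\alpha-ak}.$$

This is finite when $\Theta_0$ is small. Hence $B_n/n\to0$ in probability, and Lemma 3 gives the convergence.

The derivatives of $\log G_p$ at $\theta^*$ are centered given the orbit, so $\mathbb E\nabla l_n(\theta^*)=\mathbb ER_n=0$. Also $\mathbb Eb_{p,n}=P_{0,p}1(0+)$ at $\theta^*$. Therefore

$$0=\mathbb ES_n(\theta^*)+\sum_{p<n}w_{n-p}(0)\,P_{0,p}1(0+).$$

Dividing by $n$ gives the value of $s(\theta^*)$. For the tent family, $\Gamma_p=\log G_p-\log\theta$, and the same centering applied to (8) gives $\mathbb E\zeta_p=-1/\theta^*$. □

When $J>0$, the term $B_n(\theta^*)$ is thus bounded in probability although its mean is of order $n$.

### 2.2 The boundary term at a wrong parameter

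Assume from now on that $J>0$. Call $\theta$ *typical* if $\frac1n\sum_{j<n}\delta_{T_\theta^j(0)}$ converges weakly to $\mu_\theta$. The turning point of a typical parameter is not periodic.

We use a theorem of Schnellmann [15, Theorem 1.2]. It concerns families of mixing piecewise expanding unimodal maps, normalized as in Assumption 1. If, for some $j\ge3$, the derivative of $\theta\mapsto T_\theta^j(c_\theta)$ exceeds $\sup|\nabla T|/(\lambda-1)$ in modulus on a parameter interval, then almost every parameter in that interval is typical. Our maps are mixing by Lemma 6. The derivative equals $-(T^{j-2})'(0)\,w_{j-2}(0)$, so the condition holds near $\theta^*$ for a large $j$. After shrinking $\Theta_0$, almost every $\theta\in\Theta_0$ is therefore typical.

Fix $\theta\in\Theta_0$ and a function $h$ of bounded variation. By locality and the ergodic theorem, there are constants $\nu_t(h)$ such that

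$$\frac1n\sum_{p<n}\mathbb Q_n^\theta[h(X_p)]\to\nu_t(h)\qquad\mathbb P_t\text{-almost surely}. \tag{13}$$

Taking expectations gives $\nu_\theta(h)=\mu_\theta(h)$. The next lemma shows that smoothing with a wrong parameter does not reproduce its invariant measure.

**Lemma 4.** *If $\Theta_0$ is small enough, then for every $\theta\in\Theta_0\setminus\{\theta^*\}$ there is an $h$ with $\nu_{\theta^*}(h)\ne\mu_\theta(h)$.*

*Proof.* Let $\delta=|\theta-\theta^*|$, let $\bar\lambda\ge2$ bound the slopes, and put $k=\lfloor\log(1/\delta)/\log\bar\lambda\rfloor$. For $t$ between $\theta$ and $\theta^*$ we have $|T_t^j(0)-T_\theta^j(0)|\le C\delta\bar\lambda^j$. Together with (12), this gives

$$G^t_{0,k}(0)\asymp G^\theta_{0,k}(0),\qquad L^t_{0,k}\asymp L^\theta_{0,k}. \tag{14}$$

By Lemma 6 there is an interval $W\ni0$ with $T_\theta^kW=E$ and $\sum_{j\le k}|T_\theta^jW|\le C$. Set

$$h=\frac{1_W}{(P^\theta_{0,k}1_W)\circ T_\theta^k}.$$

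Then $P^\theta_{0,k}h=1$. Since $P^\theta_{0,k}1_W\ge\bar\lambda^{-k}$ and $T_\theta^k$ has at most $2^k$ laps, $\|h\|\le C^{k+1}$. Choose $m\ge k+k_0$ with $\tau^m\|h\|\le\delta$ and $m\le C\log(1/\delta)$.

Let $\varphi\ge0$ be the smoothing expectation of $h(X_{2m})$ given $Y_m,\dots,Y_{3m-1}$, in the model with parameter $\theta$ restarted at time $m$. Put $\psi(t)=\mathbb E_t\varphi$. Locality and the convergence of $P^t_{0,m}1$ to $\rho_t$ give

$$|\psi(t)-\nu_t(h)|\le C\delta. \tag{15}$$

On $W$ we have $G^\theta_{2m,2m+k}\asymp G^\theta_{2m,2m+k}(0)$. Using (4), the identity $P^\theta_{0,k}h=1$ and (14), we obtain

$$\varphi\asymp\frac{\int hG^\theta_{2m,3m}}{L^\theta_{2m,3m}}\asymp\frac{G^\theta_{2m,2m+k}(0)\,L^\theta_{2m+k,3m}}{L^\theta_{2m,3m}}\asymp\frac{G^t_{2m,2m+k}(0)}{L^t_{2m,2m+k}}.$$

By (7), it follows that $\psi(t)\le C$. By Proposition 1 and Lemma 1, it also follows that

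$$\mathbb E_t[\varphi\,b^t_{2m,3m}]\asymp\int\varphi\,L^t_{0,2m}\,G^t_{2m,3m}(0)\,dy\asymp\int\frac{G^t_{0,k}(0)^2}{L^t_{0,k}}\,dy\ge e^{2ak}.$$

The function $\psi$ is Lipschitz. At every typical $t$, Proposition 2 and (11) give

$$\psi'(t)=\mathbb E_t[\varphi\,\nabla l_{3m}(t)]\ge\kappa e^{2ak}-Cm.$$

This lower bound tends to infinity as $\delta\to0$. For small $\delta$, the difference $|\psi(\theta)-\psi(\theta^*)|$ therefore exceeds twice the error in (15). Hence $\nu_{\theta^*}(h)\ne\nu_\theta(h)$. □

Define the probability density

$$F_n^\theta(x)=\mathbb E\big[G^\theta_{0,n}(x)/L^\theta_{0,n}\big].$$

By (7),

$$\mathbb E\,b^\theta_{p,n}\asymp F^\theta_{n-p}(0). \tag{16}$$

For $\theta=\theta^*$ this density is identically one. At other parameters it behaves very differently.

**Lemma 5.** *Let $\theta\in\Theta_0\setminus\{\theta^*\}$. The affinity $\int(L^\theta_{0,n}L^{\theta^*}_{0,n})^{1/2}dy$ decays exponentially in $n$. If $\theta$ is typical, so does $F_n^\theta(0)$. The rates may depend on $\theta$.*

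*Proof.* Take $h$ from Lemma 4. The statistic (13) has different limits under $\mathbb P_\theta$ and $\mathbb P_{\theta^*}$, so the affinity tends to zero. By (4) it is submultiplicative up to a constant, and hence decays exponentially.

Now draw the data from $\mathbb P$ and then an orbit from $\mathbb Q_n^\theta$. Its starting point has density $F_n=F^\theta_n$. By (5), the variance of $\frac1n\sum_{p<n}h(X_p)$ under $\mathbb Q_n^\theta$ is at most $C\|h\|^2/n$. This average therefore tends in probability to $\nu_{\theta^*}(h)$ under $F_n\,dx$. Under Lebesgue measure it tends to $\mu_\theta(h)$. Hence $\int\sqrt{F_n}\,dx\to0$, and Jensen's inequality gives $\int\log F_n\,d\mu_\theta\to-\infty$.

Applying (4) to both parameters, we find a constant $C_0$ with

$$F_{n+k}(x)\le C_0F_n(x)F_k(T_\theta^nx).$$

Fix $k$ such that the continuous function $f=\log(C_0F_k)$ has $\mu_\theta(f)<0$. Cut time into blocks of length $k$ and average over the $k$ possible offsets. This gives

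$$\log F_n(0)\le\frac1k\sum_{j<n}f(T_\theta^j0)+O(k).$$

Typicality completes the proof. □

### 2.3 The limit of the log-likelihood

**Theorem 2 (Singular decomposition of the log-likelihood).** *Let Assumptions 1 and 2 hold, let $J>0$, and let $\Theta_0$ be small enough. Then $s<0$ on $\Theta_0$, and the following hold.*

1. *Almost surely, $(l_n(\theta)-l_n(\theta^*))/n$ converges uniformly on $\Theta_0$ to a deterministic continuous function $\ell$, and $\ell(\theta)<0$ for $\theta\ne\theta^*$.*
2. *We have*
$$\ell(\theta)=\int_{\theta^*}^\theta s(t)\,dt+H(\theta),$$
*where $H$ is continuous and strictly increasing, and $H'=0$ almost everywhere.*
3. *For almost every $\theta\in\Theta_0$, the convergence in Theorem 1 also holds in $L^1$.*
4. *Every open subinterval of $\Theta_0$ contains points $t_1<t_2<t_3$ with $\ell(t_2)>\max\{\ell(t_1),\ell(t_3)\}$.*

*Proof.* The function $s$ is continuous and negative at $\theta^*$, so it is negative on a small $\Theta_0$.

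*Step 1: convergence.* By (4), $l_n(\theta)-l_n(\theta^*)$ is additive over two consecutive blocks of observations up to a constant. It is bounded by $Cn$. The subadditive ergodic theorem gives the limit $\ell(\theta)$, almost surely and in mean, and (12) makes the convergence uniform. Jensen's inequality gives

$$\mathbb E[l_n(\theta)-l_n(\theta^*)]\le2\log\int(L^\theta_{0,n}L^{\theta^*}_{0,n})^{1/2}dy,$$

so $\ell(\theta)<0$ for $\theta\ne\theta^*$ by Lemma 5. This proves point 1.

At a typical $\theta\ne\theta^*$, (16) and Lemma 5 show that $\mathbb E|B_n(\theta)|$ is bounded in $n$. This proves point 3.

Define $H$ by the formula in point 2. It is continuous. By Proposition 2 and Lemma 3,

$$H(t')-H(t)=\lim_n\frac1n\int_t^{t'}\mathbb EB_n(\theta)\,d\theta, \tag{17}$$

and (11) shows that $H$ is nondecreasing.

*Step 2: $H$ is singular.* Fix a typical $\theta\ne\theta^*$ in the interior of $\Theta_0$ and write $T=T_\theta$. We show that $\ell'(\theta)=s(\theta)$.

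Let $\vartheta$ be any sequence with values in $\{\theta,\theta+\delta\}$. The estimates below are for $\delta\to0$, uniformly in this sequence and in the time indices. Put $d_j=|(T^j)'(0)|$ and $V=[0,C_1|\delta|]$. Let $k$ be the largest integer with $|\delta|d_k\le\eta$, where $\eta$ is a small constant. Then $k\asymp\log(1/|\delta|)$ and $d_k\asymp1/|\delta|$.

For $x\in V$ let $e_j=|T_{q,q+j}x-T^j0|$. Since $\log|T'|$ is Lipschitz,

$$\frac{e_{j+1}}{d_{j+1}}\le e^{Ce_j}\,\frac{e_j}{d_j}+C|\delta|\lambda^{-j}.$$

As long as $C\sum_{i<j}e_i\le1$, this gives

$$e_j\le C_2|\delta|d_j\le C_2\eta\lambda^{j-k},$$

with $C_2$ independent of $\eta$. For $\eta$ small, induction shows that this bound holds for all $j\le k$. On $V$ we therefore have $G^\vartheta_{q,q+k}\le CG^\theta_{q,q+k}(0)$ and $|T_{q,q+k}'|\ge\kappa/|\delta|$.

The image of $V$ can contain the turning point at step $j$ only if $|T^j0-c_\theta|\le C\lambda^{j-k}$. By typicality, this happens for $o(k)$ values of $j<k$. So $T_{q,q+k}$ has $e^{o(k)}$ laps on $V$, and $P_{q,q+k}1_V\le|\delta|e^{o(k)}$. For $q+k\le n$, (4) and (12) now give

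$$\mathbb Q_n^\vartheta(X_q\in V)\le|\delta|e^{o(k)}\,\frac{G^\theta_{q,q+k}(0)\,L^\vartheta_{q+k,n}}{L^\vartheta_{q,n}}\le|\delta|e^{o(k)}\,\frac{G^\theta_{q,q+k}(0)}{L^\theta_{q,q+k}}.$$

By (7), the mean of the right hand side is at most $|\delta|e^{o(k)}F_k^\theta(0)$.

Use this bound for the events in $D_p$ with $p-q\le Mk$. By (6), the remaining events have total probability at most $\delta^2$ if the constant $M$ is large. Since $F_k^\theta(0)$ decays exponentially,

$$\mathbb E\,\mathbb Q_n^\vartheta(D_p)=o(|\delta|)\qquad\text{for }p\le n-k.$$

Pass from the constant sequence $\theta$ to the constant sequence $\theta+\delta$ one index at a time, applying Lemma 2 at each step. By Lemma 3, replacing $\mathbb Q_n^\vartheta[\zeta_p]$ by $\mathbb Q_n^\theta[\zeta_p]$ costs $o(|\delta|)$ per step. The last $k$ steps contribute a quantity bounded in $n$. Taking expectations, dividing by $n$ and letting $n\to\infty$ gives

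$$\ell(\theta+\delta)-\ell(\theta)=\delta s(\theta)+o(|\delta|).$$

*Step 3: $H$ is strictly increasing.* Suppose that $H$ is constant on an open interval $I$. By (11), (16) and (17),

$$\varepsilon_N:=\frac1N\int_I\sum_{k=1}^NF_k^\theta(0)\,d\theta\longrightarrow0. \tag{18}$$

We will show that a lap created inside $I$ could then never acquire mass, contrary to Proposition 1.

There are $\theta_1\in I$ and $j$ with $T_{\theta_1}^j(0)=c_{\theta_1}$. Otherwise every function $\theta\mapsto T_\theta^j(0)$ would be smooth on $I$. By (3) its derivative would be at least $\lambda^jJ/2$ in modulus for $j\ge k_0$, which is impossible for large $j$.

Take $j$ minimal for this $\theta_1$, so that $j>k_0$. Using the extended branches, solve $T_\theta^j(x_\theta)=c_\theta$ with $x_{\theta_1}=0$. As in (10), the derivative of $x_\theta$ at $\theta_1$ is $w_{j+1}(0+)>0$. Hence $x_\theta>0$ on some interval $(\theta_1,\theta_2]\subset I$. For $n>j$, the set $W_\theta=[0,x_\theta]$ is a union of laps of $T_\theta^n$. Put

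$$\Xi_n(\theta)=\mathbb Q_n^\theta(X_0\in W_\theta).$$

Then $\Xi_n(\theta_1)=0$, whereas $\Xi_n(\theta_2)\ge\kappa(x_{\theta_2})>0$ by the third point of Proposition 1.

Repeat the proof of Proposition 2 for $\int_{W_\theta}G_{0,n}$. By (10), the term due to the moving endpoint cancels the unpaired term at $x_\theta-$. For typical $\theta\in(\theta_1,\theta_2)$ we obtain

$$\nabla\Xi_n=\sum_{p<n}\operatorname{Cov}_{\mathbb Q_n}\big(1_{W_\theta}(X_0),\zeta_p\big)+\sum_{p<n}w_{n-p}(0)\,b_{p,n}\Big(\frac{Q_{0,p}1_{W_\theta}(0+)}{Q_{0,p}1(0+)}-\Xi_n\Big).$$

By (5), the last parenthesis is $O(\tau^p)$. The variable $\zeta_p$ is within $C\lambda^{-p/2}$ of a bounded function of $X_{\lfloor p/2\rfloor}$. So, again by (5), the covariance is at most $C\min\{\Xi_n,\ \tau^{p/2}+\lambda^{-p/2}\}$ in modulus. With $\omega(u)=u\log(e/u)$, it follows that

$$\nabla\Xi_n\le C\omega(\Xi_n)+C\sum_{p<n}\tau^pb_{p,n}.$$

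Let $u_N=\frac1N\sum_{j<n\le N}\mathbb E\,\Xi_n$. The function $\omega$ is concave and increasing on $[0,1]$, so (16) gives

$$u_N(\theta)\le C\varepsilon_N+C\int_{\theta_1}^\theta\omega(u_N(t))\,dt.$$

Since $\int_0^1du/\omega(u)=\infty$, Osgood's lemma and (18) imply $u_N(\theta_2)\to0$. This contradicts the lower bound on $\Xi_n(\theta_2)$, and point 2 follows.

*Step 4: local maxima.* If $\ell$ were nonincreasing on an open interval, $H$ would be Lipschitz there. Having zero derivative almost everywhere, it would be constant, contrary to Step 3.

So every open interval contains $t_1<t_2$ with $\ell(t_1)<\ell(t_2)$. By continuity we may take $t_2$ typical and different from $\theta^*$. Then $\ell'(t_2)=s(t_2)<0$, and any $t_3$ slightly larger than $t_2$ completes the triple. □

## 3 Applications to parameter estimation

In this section the hypotheses of Theorem 2 are in force.

### 3.1 Maximum likelihood and gradient ascent

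Consider the Robbins-Monro procedure

$$\hat\theta_{k+1}=\hat\theta_k+\epsilon_k\Big(\frac1n\nabla l_n(\hat\theta_k)+\xi_k\Big),\qquad\epsilon_k>0,\quad\sum_k\epsilon_k=\infty,\quad\sum_k\epsilon_k^2<\infty.$$

The variables $\xi_k$ represent the error of an ideal gradient estimator. They are independent of each other and of the data. Their common law is centered, with finite variance and a bounded density. Let $K_n$ be the first iteration at which the procedure is outside $\Theta_0$.

**Corollary 1.**

1. *Any maximizer of $l_n$ over $\Theta_0$ converges almost surely to $\theta^*$.*
2. *Almost surely, every open subinterval of $\Theta_0$ contains a local maximum of $l_n$ for all large $n$.*
3. *For every starting point $\hat\theta_0\in\Theta_0$, including $\theta^*$,*
$$\lim_{K\to\infty}\ \liminf_{n\to\infty}\ \mathbb P(K_n\le K)=1.$$

*Proof.* The first two claims follow from points 1 and 4 of Theorem 2.

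For the third, choose $\kappa>0$ with $s\le-2\kappa$ on $\Theta_0$, and let

$$\mathcal N_n=\{\theta\in\Theta_0:\nabla l_n(\theta)>-\kappa n\}.$$

By Theorem 1, $\mathbb P(\hat\theta_0\in\mathcal N_n)\to0$, and the mean Lebesgue measure of $\mathcal N_n$ tends to zero. Given the data and the earlier iterates, $\hat\theta_{k+1}$ has a density bounded by a constant times $1/\epsilon_k$. For fixed $K$, the first $K$ iterates therefore avoid $\mathcal N_n$ until the exit, with probability tending to one. On this event, $K_n>K$ implies

$$\kappa\sum_{k<K}\epsilon_k\le|\Theta_0|+\Big|\sum_{k<K}\epsilon_k\xi_k\Big|.$$

By Chebyshev's inequality, the probability of this tends to zero as $K\to\infty$. □

There are thus two ways to fail. A continuous ascent stops at a local maximum whose distance from the starting point tends to zero. The stochastic procedure steps over these maxima and drifts out of the neighborhood.

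### 3.2 Models with a small state noise

Any finite number of these local maxima survives a small state noise. Consider the model

$$X_{p+1}=T_{\theta+\sigma U_{p+1}}(X_p),$$

where the $U_p$ are independent and identically distributed in $[-1,1]$, and the observation density is unchanged. Let $l_n^\sigma$ be its log-likelihood and $\mathbb E^\sigma$ its expectation at $\theta^*$.

**Corollary 2.** *Let $I_1,\dots,I_M$ be open subintervals of $\Theta_0$. For every small enough $\sigma$ and every large enough $n$, the function $\theta\mapsto\mathbb E^\sigma[l_n^\sigma(\theta)-l_n^\sigma(\theta^*)]$ has a local maximum in each of them.*

*Proof.* By point 4 of Theorem 2, it suffices to show that, for $\theta$ in the interior of $\Theta_0$,

$$\lim_{\sigma\to0}\ \limsup_n\Big|\frac1n\mathbb E^\sigma[l_n^\sigma(\theta)-l_n^\sigma(\theta^*)]-\ell(\theta)\Big|=0.$$

Conditioning on the $U_p$ and using (12) gives $|l_n^\sigma(\theta)-l_n(\theta)|\le Cn\sigma^\alpha$ for all observations.

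By (4), $l_n(\theta)-l_n(\theta^*)$ is within $C(n/k+k)$ of the sum of the terms $\log(L^\theta_{p,p+k}/L^{\theta^*}_{p,p+k})$ over consecutive blocks of length $k$. Each term is bounded by $Ck$.

Let $p\ge k$. Restarting from the uniform law at time $p-k$ changes the law of $X_p$ by at most $C\tau^k$ in total variation, by Proposition 1 with unit potentials. Over $2k$ steps the noise moves an orbit by at most $C^k\sigma$. So the law of the block of observations is within $C\tau^k+C^k\sigma$ of the law of $(Y_k,\dots,Y_{2k-1})$ under $\mathbb P$. Under the latter, the term has mean $k\ell(\theta)+o(k)$. Let $n\to\infty$, then $\sigma\to0$, then $k\to\infty$. □

### 3.3 Remarks about the assumptions

The results are local in a one-dimensional parameter, and we give no rate in $n$. Assumption 2 excludes unclipped Gaussian noise. Assumption 1 excludes maps with a smooth critical point, such as the logistic map. We make no claim in these cases.

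## 4 Appendix

We prove Proposition 1. The scheme is that of Liverani, Saussol and Vaienti [12]: a Lasota-Yorke inequality [10] relative to a conformal measure, followed by a contraction of cones. A version for random potentials is given in [1]. These works assume that no single orbit dominates the F-K integral. Lemma 7 verifies this for all our potentials. The idea of doing so by inserting excursions into an orbit is known for a single map and potential, see [11].

**Lemma 6 (Covering and shadowing).** *Let $\tau_0=\sqrt2/\lambda$.*

1. *If $W$ is a closed interval and $T_{p,q}W\ne E$, then $|W|\le C\tau_0^{q-p}$.*
2. *Every $x\in E$ lies in a closed interval $W$ such that $T_{p,q}W=E$ and $|T_{p,j}W|\le C\tau_0^{q-j}$ for $p\le j\le q$.*

*Proof.* If $W$ and its first image both contain the current turning point, then this image contains $[c_{\theta_{p+1}},1]$, and the second image is $E$. Otherwise at most one of the two steps folds the interval, and $|T_{p,p+2}W|\ge\lambda^2|W|/2$. Since every map is onto, the first claim follows.

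For the second, let $W_r=[x-r,x+r]\cap E$ and take the smallest $r$ with $T_{p,q}W_r=E$. Apply the first claim to $T_{p,j}W_{r'}$ for $r'<r$, and let $r'\uparrow r$. □

**Lemma 7 (No dominant orbit).** *There is an integer $k_1$ such that*

$$\inf Q_{p,q}1\ge\kappa\Big\lfloor\frac{q-p}{k_1}\Big\rfloor\,\sup\frac{G_{p,q}}{|T_{p,q}'|}.$$

*Proof.* The functions $\Gamma_j$ are uniformly Lipschitz on $E$, because $|T'|$ is continuous at the turning point. Call two orbits *close* if $\sum_j|x_j-\tilde x_j|\le C$. Close orbits have comparable weights $G_{p,q}/|T_{p,q}'|$.

Fix an orbit and a point $z$. By Lemma 6 there is a close orbit $(\bar x_j)_{p\le j\le q}$ with $\bar x_q=z$. Choose $k_1$ such that intervals of length $1/4$ cover $E$ in $k_1$ steps.

Let $t\in\{p,p+k_1,\dots\}$ with $t+k_1\le q$. One of $[0,1/4]$ and $[3/4,1]$ avoids $\bar x_t$, and it contains a point $u$ with $T_{t,t+k_1}u=\bar x_{t+k_1}$. By Lemma 6 there is an orbit on $[p,t]$ that is close to $\bar x$ and ends at $u$. Its continuation differs from $\bar x$ at time $t$ and agrees with $\bar x$ from time $t+k_1$ on.

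Different values of $t$ thus give different preimages of $z$. Each has a weight comparable to that of the original orbit. □

*Proof of Proposition 1.*

*Step 1: the third point.* Fix $q$ and replace $G_j$ by $1$ for $j\ge q$. Let $\pi_j$ be the probability measure with density $G_{j,q}/L_{j,q}$ for $j\le q$, and Lebesgue measure for $j\ge q$. A change of variables gives

$$\pi_{j+k}(Q_{j,j+k}h)=\pi_{j+k}(Q_{j,j+k}1)\,\pi_j(h). \tag{19}$$

An interval $W$ of length at least $r$ covers $E$ in a number $k=k(r)$ of steps. Hence

$$\inf Q_{j,j+k}1_W\ge\kappa(r)\sup Q_{j,j+k}1. \tag{20}$$

Together with (19), this gives $\pi_j(W)\ge\kappa(r)$.

*Step 2: a variation inequality.* On a lap $I$ of $T_{j,j+k}$, the logarithm of $G_{j,j+k}/|T'_{j,j+k}|$ has variation at most $C\sum_{i\le k}\lambda^{-i}\le C$. Summing over the laps gives, for $h\ge0$,

$$\operatorname{Var}Q_{j,j+k}h\le C\sup\frac{G_{j,j+k}}{|T_{j,j+k}'|}\Big(\operatorname{Var}h+\sum_I\inf_Ih\Big),$$

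with $C$ independent of $k$. By Lemma 7 we can fix $k$ such that the factor before the parenthesis is at most $\frac12\inf Q_{j,j+k}1$.

At $\theta^*$ the turning point is not periodic. So its preimages of order less than $k$ are distinct interior points, and the corresponding iterate is strictly monotone near each of them. They persist under small perturbations, and no new ones appear. After shrinking $\Theta_0$, the laps of every $T_{j,j+k}$ therefore have lengths bounded below. Step 1 then gives $\sum_I\inf_Ih\le C\pi_j(h)$.

Put $h_j=Q_{p,j}h/\pi_j(Q_{p,j}1)$. By (19), $\pi_j(h_j)=\pi_p(h)$ and

$$\operatorname{Var}h_{j+k}\le\tfrac12\operatorname{Var}h_j+C\pi_p(h).$$

Over fewer than $k$ steps the same holds with $C$ in place of $1/2$, because $\sup h_j\le\operatorname{Var}h_j+\pi_j(h_j)$. Iterating up to time $q$ gives

$$\operatorname{Var}Q_{p,q}h\le C\tau^{q-p}L_{p,q}\operatorname{Var}h+C_3\int Q_{p,q}h, \tag{21}$$

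where we may take $C_3\ge1$.

*Step 3: the first point.* Let $\mathcal C$ be the cone of functions $f\ge0$ with $\operatorname{Var}f\le8C_3\int f$. Divide $E$ into $\lceil16C_3\rceil$ equal intervals. Every $f\in\mathcal C$ is at least $\frac12\int f$ on one of them. By (20) there is $k_2$ such that

$$\inf Q_{j,j+k_2}f\ge\kappa\Big(\int f\Big)\sup Q_{j,j+k_2}1\qquad\text{for }f\in\mathcal C. \tag{22}$$

Since $\sup f\le C\int f$, the function $Q_{j,j+k_2}f$ is comparable to its own integral.

Taking $h=1$ in (21) bounds the variation and the supremum of $Q_{p,q}1$, and shows that it lies in $\mathcal C$. The lower bound follows from (22) applied to $Q_{p,q-k_2}1$. For $q-p<k_2$ it follows from the surjectivity of the maps.

*Step 4: the second point.* For $f\in\mathcal C\setminus\{0\}$ and $m\ge k_2$, (22) gives $\int Q_{j,j+m}f\ge\kappa L_{j,j+m}\int f$. By (21), for all large $m$ the function

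$$\bar f=Q_{j,j+m}f\Big/\!\int Q_{j,j+m}f$$

has variation at most $2C_3$. Applying this at time $j+m-k_2$ and then using (22) shows that also $\bar f\asymp1$.

Fix such an $m$. There is then a constant $\eta\in(0,1/2]$ with $\bar f_1-\eta\bar f_2\in\mathcal C$ for all nonzero $f_1,f_2\in\mathcal C$. So $Q_{j,j+m}\mathcal C$ has diameter at most $\Delta=2\log(1/\eta)$ in the Hilbert projective metric of $\mathcal C$. By Birkhoff's theorem [4], a linear map of a cone into itself whose image has diameter at most $\Delta$ contracts this metric by the factor $\tanh(\Delta/4)$.

The metric dominates $\operatorname{osc}\log(f_1/f_2)$, a quantity that positive operators do not increase. For nonconstant $h$, take $f_1=1+(h-\inf h)/\operatorname{Var}h$ and $f_2=1$. Both lie in $\mathcal C$, and their ratio stays in $[1,2]$ under $Q_{p,q}$. The second point follows. □
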